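# On Epistemic Diagnosers for Discrete-Event Systems: A Tight Trade-Off between Memory and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online side of epistemic properties of partially-observed discrete-event systems. A low-level observer estimates the state of an $n$-state system, and a high-level observer must announce that this estimate has, at some moment, satisfied a given predicate. Supposing that the announcement is always possible within $d$ observations, we ask how much memory it takes to make it. The known general construction stores exponentially many bits. We show that $O(n^2+n\log(d+1))$ bits suffice, for every predicate, if the delay is allowed to be $2d$. We then determine the worst-case price of each step saved below $2d$. For detecting that a current-state secret has been revealed, and for every fixed $d\ge2$, the delays $2d$, $2d-1$ and $2d-2$ cost $\Theta(n^2)$, $\Theta(n^3)$ and $2^{\Theta(n)}$ bits, respectively. If the low-level observer receives at most $h$ symbols per high-level symbol, then delay $2d-k$ costs $\Theta(n^{h(k-1)+3})$ bits, for fixed $h$ and $1\le k\le d$. We also give tight bounds for state distinguishability, for its negation, and for tacit cooperation. The lower bounds use general observation masks and alphabets of size polynomial in $n$.

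## 1 Introduction

### 1.1 Backgrounds and Motivations

When a discrete-event system (DES) is watched by two agents, one may need to track what the other has learned. For example, an operator may wish to revoke a credential once an intruder has identified a secret state. Cui, Ma, Li and Yin [1] call such requirements *epistemic properties*. Their instances include *epistemic diagnosability*, where a leak must be noticed at once or after a bounded delay, and *high-order detectability*, where one agent must always know whether the other knows.

These properties are verified in [1] with a *twin-estimator* of singly exponential size. The twin-estimator compares pairs of strings offline, however, and does not tell the operator when to raise the alarm. The general structure in [1] that can be run online is the *double-estimator*. A single state of it is a family of state estimates and may occupy exponentially many bits.

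This leaves a basic question. *Once the property has been verified, must the high-level observer still remember everything that the other agent might believe?* We show that the answer depends sharply on how long the high-level observer may wait.

### 1.2 Our Contributions

Let the system have $n$ states and be epistemically diagnosable with delay $d$.

- First, for every predicate on the low-level estimate, we construct a diagnoser with delay $2d$ and $O(n^2+n\log(d+1))$ bits of memory. This is $O(n^2)$ when $d$ is the least feasible delay.
- Second, we reach delay $2d-k$, for $1\le k\le d$, with $O(n^{r(h(k-1)+1)+2})$ bits when the parameters are fixed. Here the predicate must be false exactly when the estimate contains one of a family of sets of at most $r$ states. The number $h$ bounds the low-level observations per high-level observation.
- Third, we prove matching lower bounds for all fixed values of these parameters. Without a bound on $h$, doubly exponentially many diagnoser states can be necessary at delay $2d-2$, even for a plain secret.
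- Finally, we show that the *loss* of distinguishability can be detected with delay $d$ and $O(n^3)$ bits for fixed $d$, and that tacit cooperation takes $\Theta(n^2)$ bits in the worst case.

**Table 1.** Worst-case memory in bits, for fixed $d$, $h$ and delay. The column $2d-1$ assumes $d\ge1$. The last two columns assume $2\le k\le d$.

| What is detected | delay $\ge 2d$ | $2d-1$ | $2d-k$, given $h$ | $2d-k$, no bound on $h$ |
|---|---|---|---|---|
| Secret revealed | $\Theta(n^2)$ | $\Theta(n^3)$ | $\Theta(n^{h(k-1)+3})$ | $2^{\Theta(n)}$ |
| State pairs distinguished | $\Theta(n^2)$ | $\Theta(n^4)$ | $\Theta(n^{2h(k-1)+4})$ | $2^{\Theta(n)}$ |
| Distinguishability lost | $\Theta(n^2)$ | $\Theta(n^3)$ | $\Theta(n^3)$ | $\Theta(n^3)$ |
| Arbitrary predicate | $\Theta(n^2)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

As in [1], observations are given by masks. The systems in the lower bounds have $O(n^2)$ events.

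### 1.3 Related Works

**High-Order Estimation.** The two-observer model and its estimators come from [1, 2]. Earlier, Dubreil, Jéron and Marchand [3] proposed detecting information flow to an attacker by diagnosis techniques. Zhang, Han, Giua and Seatzu [4] construct observers of arbitrary order, and Zhang [5] treats estimates of past states. The general second-order constructions in these works are doubly exponential, with smaller ones for special cases. They compute the high-level observer's knowledge exactly. We use the verified property to avoid computing it.

**Epistemic Model Checking.** The complexity of model checking knowledge and time is studied in [6, 7]. The observers of [7] must separate histories that end in the same system state but have different pasts. Our results quantify how much of such information a diagnoser with a deadline has to keep.

**Size of Diagnosers.** Fault diagnosers were introduced in [8], and their size is studied in [9]. The closest precedent for our trade-off is due to Haar, Haddad, Melliti and Schwoon [10]. For *active* diagnosis, they construct a memory-optimal controller whose delay is at most twice the minimum, and show that minimum delay can require much more memory. Their problem has one observer, and the delay is affected by control. Ours is passive, and we determine the cost of every delay between $d$ and $2d$.

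**Proof Techniques.** Keeping one surviving history per state is the idea behind the Viterbi algorithm [11]. Keeping one for each small set of requirements is in the spirit of representative families [12]. Our lower bounds follow the familiar pattern of listing a set and then querying one element, as in the index problem of communication complexity [13]. The main difficulty is to realize this pattern in a small system that remains diagnosable.

### 1.4 Organization

Section 2 fixes notation, and Section 3 gives an example. Section 4 defines epistemic diagnosers. Section 5 presents the construction, and Section 6 proves its optimality. Section 7 treats loss of knowledge, and Section 8 concludes. The longer proofs are collected in the Appendix.

## 2 Preliminaries

A system is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and $n=|X|$. Its generated language is $\mathcal L(G)$, and $\delta(s)$ abbreviates $\delta(x_0,s)$. Unless stated otherwise, strings belong to $\mathcal L(G)$. We write $[m]=\{1,\dots,m\}$, and logarithms are in base two.

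The low-level and high-level observers have masks
$$\mathcal H_o:\Sigma\to\Delta_o\cup\{\epsilon\},\qquad \mathcal H_a:\Sigma\to\Delta_a\cup\{\epsilon\},$$
extended to strings event by event. Their sets of observable events are $\Sigma_o$ and $\Sigma_a$. Unobservable cycles are allowed.

The low-level estimate after $s$ is
$$Y(s)=\{\delta(s'):s'\in\mathcal L(G),\ \mathcal H_o(s')=\mathcal H_o(s)\}.$$
For $W\subseteq X$ and $\sigma\in\Sigma_o$, let $\mathrm{Post}(W,\sigma)$ be the set of states reached from $W$ by some $w\in\Sigma^*$ with $\mathcal H_o(w)=\mathcal H_o(\sigma)$. For $\sigma\notin\Sigma_o$, let $\mathrm{Post}(W,\sigma)=W$. Then
$$Y(s\sigma)=\mathrm{Post}(Y(s),\sigma),\qquad \mathrm{Post}(W,\sigma)=\bigcup_{y\in W}\mathrm{Post}(\{y\},\sigma).\tag{1}$$

Following [1], knowledge is a predicate $\mathtt{Kw}:2^X\to\{\mathtt T,\mathtt F\}$ on estimates. There are two main examples.

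- Given secret states $X_S\subseteq X$, we have $\mathtt{Sec}(Y)=\mathtt T$ iff $Y\subseteq X_S$.
- Given $T_{\mathtt{spec}}\subseteq X\times X$, we have $\mathtt{Dis}(Y)=\mathtt T$ iff $(Y\times Y)\cap T_{\mathtt{spec}}=\emptyset$.

## 3 Motivating Example

Consider the following system, with initial state $0$ and $X_S=\{4\}$. A label $\gamma|\eta$ denotes an event seen as $\gamma$ by the intruder (low level) and as $\eta$ by the operator (high level).
$$0\xrightarrow{u|*,\ v|*}1,\qquad 1\xrightarrow{p|p,\ q|q}4,\qquad 4\xrightarrow{e|e}4,$$
$$0\xrightarrow{u|\bar u}2\xrightarrow{p|p}5,\qquad 0\xrightarrow{v|\bar v}3\xrightarrow{q|q}5,\qquad 5\xrightarrow{f|f}5.$$

*Observers' Model:* After seeing $*$, the operator knows that the state is $1$. The intruder's estimate is $\{1,2\}$ if it saw $u$, and $\{1,3\}$ if it saw $v$. The secret is revealed at the second step along $uq$ and $vp$, and at the third step along $upe$ and $vqe$. Every leak can therefore be announced with delay $d=1$.

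*Analysis:* The double-estimator keeps both histories. Suppose that the operator keeps only $u$. Since both end in state $1$, the retained history can follow every continuation of the discarded one.

The operator cannot announce a leak as soon as the retained history leaks: after $*q$, the actual history may be $vq$. Waiting $d$ further steps is safe. On the other hand, the retained history may leak $d$ steps later than the actual one, as happens when the latter is $vp$. The resulting delay is $2d$.

This argument works in every system. The harder question is what must be retained in order to answer sooner.

## 4 General Definition of Epistemic Diagnosers

### 4.1 Onsets and Delays

The *clock* of $s$ is $\|s\|=|\mathcal H_a(s)|$. Its *position* $\mathrm{pos}(s)$ is $\|s\|+\frac12$ if $s$ ends with an event outside $\Sigma_a$, and $\|s\|$ otherwise. Positions are nondecreasing along prefixes.

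**Definition 1 (Onset).** The *onset* $\theta(s)$ is the position of the shortest prefix $w$ of $s$ with $\mathtt{Kw}(Y(w))=\mathtt T$. If there is no such prefix, then $s$ is *clean* and $\theta(s)=\infty$. The *age* of $s$ is $\|s\|-\lfloor\theta(s)\rfloor$, which is $-\infty$ for clean strings.

Thus the age counts the high-level observations made since the predicate first held.

**Definition 2 ($d$-Diagnosability).** For an integer $d\ge0$, the system is *$d$-diagnosable* if no string of age at least $d$ has the same $\mathcal H_a$-observation as a clean string.

This is finite epistemic diagnosability [1, Section 7] with an explicit bound, up to two adjustments. We allow any predicate, and we count a first revelation whether or not it occurs at an event of $\Sigma_a$.

**Definition 3 (Epistemic Diagnoser).** A *diagnoser with delay $D$* is a complete deterministic finite automaton over $\Delta_a$, with designated alarm states, such that for every $s\in\mathcal L(G)$:

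1. if $s$ is clean, then $\mathcal H_a(s)$ does not lead to an alarm state;
2. if $s$ has age at least $D$, then $\mathcal H_a(s)$ leads to an alarm state.

Its *memory* is the logarithm of its number of states.

A diagnoser with delay $d$ exists iff $G$ is $d$-diagnosable. Necessity is immediate. For sufficiency, use the subset construction to track the pairs $(\delta(s),Y(s))$ of the clean strings consistent with the observation, and raise the alarm when none remains. This is the double-estimator restricted to clean strings. Since $\delta(s)\in Y(s)$, its memory is at most
$$n2^{n-1}.\tag{2}$$

**Proposition 1.**

1. Let $G$ be $d$-diagnosable. If $s$ has age at least $d$ and $\mathcal H_a(s')=\mathcal H_a(s)$, then $\theta(s')\le\lfloor\theta(s)\rfloor+d$.
2. If $G$ is $d$-diagnosable for some $d$, then it is $n^22^n$-diagnosable.

**Proof.** 1) Put $t=\lfloor\theta(s)\rfloor+d$. The longest prefix of $s$ with clock $t$ has age $d$. The shortest prefix of $s'$ with clock $t$ has the same observation, so it is not clean. Its position is $t$.

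2) We use the usual twin-plant pumping argument. Suppose that $s$ has age at least $n^22^n$ and the same observation as a clean $s'$. For $\lfloor\theta(s)\rfloor\le i\le\|s\|$, let $w_i$ and $w_i'$ be their longest prefixes with clock $i$. The triples $(\delta(w_i),\delta(w_i'),Y(w_i'))$ coincide for some $i<j$. Write $w_j=w_iz$ and $w_j'=w_i'z'$.

For every $p$, the strings $w_iz^p$ and $w_i'(z')^p$ have the same observation. The first has age at least $p$. The second is clean, because it only repeats estimates met along $s'$. Hence no delay is feasible. ∎

### 4.2 Width and Pace

Below delay $2d$, two parameters govern the memory.

**Definition 4 (Width).** A predicate has *width $r$* if there is a family $\mathcal W$ of nonempty sets of at most $r$ states, called *witnesses*, such that $\mathtt{Kw}(Y)=\mathtt F$ iff $Y$ contains a witness.

The predicates of width $1$ are exactly the predicates $\mathtt{Sec}$, and those of width $2$ are exactly the predicates $\mathtt{Dis}$.

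**Definition 5 (Pace).** *Round $i$* of a string consists of its $i$-th event in $\Sigma_a$ and the events that follow before the next event in $\Sigma_a$. Round $0$ is the initial part outside $\Sigma_a$. The system has *pace* $h\in\{1,2,\dots,\infty\}$ if every round of every string contains at most $h$ events of $\Sigma_o$.

Every system has pace $\infty$. With the convention $\infty\cdot0=0$, define
$$\ell=\begin{cases}0,&k=0,\\ r\,\big(h(k-1)+1\big),&k\ge1,\end{cases}\qquad\qquad N_j=\sum_{i=0}^{\min(j,n)}\binom ni .\tag{3}$$

## 5 Synthesis of Epistemic Diagnosers

### 5.1 Sample-Estimators

We maintain a small sample of the strings consistent with the observation. A *table* has a *min-entry* for each $x\in X$, and a *max-entry* for each pair $(x,W)$ with $x\in X$, $W\subseteq X$ and $|W|\le\ell$. Each entry is empty or holds one string.

To *offer* a string $v$ to a table is to do the following.

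- Write $v$ in the min-entry $\delta(v)$ if that entry is empty or holds a string with strictly larger onset.
- For each $W\subseteq Y(v)$ with $|W|\le\ell$, write $v$ in the max-entry $(\delta(v),W)$ if that entry is empty or holds a string with strictly smaller onset.

To *saturate* a table is to repeat the following pass until a pass changes nothing. For every $u$ held at the start of the pass and every $\sigma\notin\Sigma_a$ enabled at $\delta(u)$, offer $u\sigma$. Entries and events are always scanned in a fixed order.

**Definition 6 (Sample-Estimator).** For an observation $a_1a_2\cdots$, define tables $S_0,S_1,\dots$ as follows.

- To obtain $S_0$, offer $\epsilon$ to an empty table and saturate.
- To obtain $S_t$, offer to an empty table all $u\sigma\in\mathcal L(G)$ with $u\in S_{t-1}$ and $\mathcal H_a(\sigma)=a_t$, and saturate.

All strings in $S_t$ have observation $a_1\cdots a_t$.

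Saturation terminates quickly. There are $E=n(N_\ell+1)$ entries. The onset of an offered string either occurs in the previous table or is one of $t$, $t+\frac12$ and $\infty$. Each entry is therefore written at most $E+3$ times.

Entries only improve, so every string $v$ offered during the construction of $S_t$ satisfies the following.

- **(C1)** Some $u\in S_t$ has $\delta(u)=\delta(v)$ and $\theta(u)\le\theta(v)$.
- **(C2)** For each $W\subseteq Y(v)$ with $|W|\le\ell$, some $u\in S_t$ has $\delta(u)=\delta(v)$, $W\subseteq Y(u)$ and $\theta(u)\ge\theta(v)$.

The sample may lose every clean string even though one exists. The next proposition shows that the sampled onsets must then be spread out.

**Proposition 2.** Let $k\ge0$. If $k\ge1$, assume width $r$ and pace $h$. Let $\ell$ be given by (3). Suppose that some clean string has observation $a_1\cdots a_t$, and let $c$ be an integer with $\theta(u)\ge c$ for all $u\in S_t$. Then some $u\in S_t$ has $\theta(u)>c+k-1$.

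**Proof.** See the Appendix. ∎

### 5.2 The Alarm Rule

Given $0\le k\le d$, the *sample diagnoser* enters an absorbing alarm state at the first time $t$ at which one of the following holds.

- **(A1)** Some $u\in S_t$ has $\theta(u)<t-d+1$, that is, age at least $d$.
- **(A2)** Every $u\in S_t$ has $\theta(u)\le t-d+k$.

**Theorem 1.** Let $G$ be $d$-diagnosable and let $0\le k\le d$. If $k\ge1$, assume width $r$ and pace $h$. If $k=0$, the predicate and the pace are arbitrary. Then the sample diagnoser has delay $2d-k$ and can be implemented with memory at most
$$n(N_\ell+1)\big(n+\log(2d+1)\big)+1 .$$
Each update takes time polynomial in this quantity, in $|\Sigma|$, and in the cost of evaluating $\mathtt{Kw}$.

**Proof.** *No false alarms.* Prefixes of clean strings are clean. It thus suffices to show that neither condition holds at $t=\|s\|$ when $s$ is clean. Condition (A1) fails by $d$-diagnosability. Proposition 2 then applies with $c=t-d+1$ and shows that (A2) fails.

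*Delay.* Let $s$ have age at least $2d-k\ge d$, and put $t=\|s\|$. By Proposition 1, every $u\in S_t$ satisfies
$$\theta(u)\le\lfloor\theta(s)\rfloor+d\le t-(2d-k)+d=t-d+k .$$
So (A2) holds, and the alarm is raised by time $t$.

*Memory and time.* In place of $u$, an entry stores $Y(u)$ and $\theta(u)-t$. The state $\delta(u)$ is given by the index of the entry. By (1), these data determine the corresponding data of every extension $u\sigma$. They also determine all comparisons and both alarm conditions.

While (A1) fails, $\theta(u)-t$ is either $\infty$ or one of the $2d$ multiples of $\frac12$ in $[-d+1,\frac12]$. Since $Y(u)\neq\emptyset$, an entry has at most $2^n(2d+1)$ values, including the empty one. There is one further state for the alarm. The time bound holds because each entry is written at most $E+3$ times. ∎

Taking $k=0$ and using Proposition 1 gives the following.

**Corollary 1.** For any predicate, if $G$ has least feasible delay $d$, then it has a diagnoser with delay $2d$ and $O(n^2)$ bits of memory. The implied constant is absolute.

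The construction takes $d$ as an input. It does not verify diagnosability.

## 6 Optimality of the Trade-Off

### 6.1 A Family of Hard Systems

Fix integers $r,h\ge1$, $m\ge2$ and $0\le k\le d$, and let $\ell$ be given by (3).

The idea is as follows. The high-level observer sees a list $Z\subseteq[m]^{\ell+2}$ and then a query. The low-level observer also sees an address, together with claims about how that address compares with the listed tuples. The unique history whose claims are all true leaks early or late, depending on whether the query is in $Z$. The system is too small to forbid false claims. Instead, histories with false claims leak at intermediate times, within $d$ of both possibilities.

Every transition has its own event, and all events belong to $\Sigma_o$. The system consists of a core and a decoy part.

**The core.** Its states are $x_0$, $I_0,\dots,I_\ell$, the pairs $[q,b]\in[m]\times\{0,1\}$, $K_0,\dots,K_\ell$ and $C_0,\dots,C_M$. In the following table, $v,z\in[m]$ and $\beta\in\{0,1\}$.

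| Transition | Low-level symbol | High-level symbol |
|---|---|---|
| $x_0\to I_0$ | $\mathsf{start}$ | $\mathsf{start}$ |
| $I_{i-1}\to I_i$, $1\le i\le\ell$ | $\mathsf{set}(i,v)$ | $\mathsf{set}$ |
| $I_\ell\to[v,1]$ | $\mathsf{set}(0,v)$ | $\mathsf{set}$ |
| $[q,b]\to[q,b\wedge\beta]$, $0\le i\le\ell$ | $\mathsf{test}(i,v,\beta)$ | $\mathsf{test}(i,v)$ |
| $[q,b]\to[q,1]$ | $\mathsf{put}(z,b)$ | $\mathsf{put}(z)$ |
| $[q,b]\to K_0$ | $\mathsf{key}(0,q)$ | $\mathsf{key}(0,q)$ |
| $K_{i-1}\to K_i$, $1\le i\le\ell$ | $\mathsf{key}(i,v)$ | $\mathsf{key}(i,v)$ |
| $K_\ell\to C_0$ | $\mathsf{ask}(z)$ | $\mathsf{ask}(z)$ |
| $C_{j-1}\to C_j$, $1\le j\le M$ | $\mathsf{tick}_j$ | $\mathsf{tick}$ or $\epsilon$ |
| $C_M\to C_M$ | $\mathsf{idle}$ | $\mathsf{tick}$ |

For $i=0$, the test transition is present only when $\beta$ is the truth value of $q=v$. For $i\ge1$, both values of $\beta$ are allowed.

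The $M$ ticks form $L=2d-k+1$ consecutive rounds. Rounds $d-k+1,\dots,d-1$ of this countdown have $h$ ticks each, and every other round has one. The high-level observer sees only the first tick of each round.

The ticks in rounds $d-k+1,\dots,d$ are called *checks*. There are $\ell/r$ of them, and tick $M$ is not one. Partition $[\ell]$ into sets $\Gamma_j$ of size $r$, one for each check $j$.

**The decoy part.** Its states are:

- $R(i,q)$ and $\mathit{on}_i$, for $i\in[\ell]$ and $q\in[m]$;
- $B(z,0)$ and $B(z,1)$, for $z\in[m]$;
- two further states $g$ and $\mathit{off}$.

From $x_0$ there are transitions with low-level symbol $\mathsf{start}$ to every $R(i,1)$ and every $B(z,0)$. Each decoy state has exactly one transition for each low-level symbol. It is a self-loop, except in the following cases.

| Low-level symbol | Moves |
|---|---|
| $\mathsf{set}(i,v)$ | $R(i,q)\to R(i,v)$ |
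| $\mathsf{test}(i,v,\beta)$ | $R(i,q)\to g$ if $\beta$ is not the truth value of $q=v$ |
| $\mathsf{key}(i,v)$ | $R(i,q)\to g$ if $q\ne v$ |
| $\mathsf{put}(z,1)$ | $B(z,0)\to B(z,1)$ |
| $\mathsf{ask}(z)$ | $B(z,1)\to g$ |
| $\mathsf{tick}_j$ | $g\to\mathit{off}$; $\ \mathit{on}_i\to\mathit{off}$ for all $i$; $\ R(i,q)\to\mathit{on}_i$ if $j$ is a check and $i\in\Gamma_j$ |

A transition into a decoy state with low-level symbol $\gamma$ has a fresh copy $\bar\gamma$ as its high-level symbol.

**The predicate.** The witnesses are:

- the singleton $\{g\}$;
- the singleton of each core state other than $C_0$, $C_M$ and the states $C_j$ with $j$ a check;
- the set $\{\mathit{on}_i:i\in\Gamma_j\}$ for each check $j$.

**Theorem 2.** This system is live, has pace $h$, and has $n\le(\ell+4)(m+4)+2d$ states and $O(n^2)$ events. The predicate has width $r$. The least feasible delay is $d$ if $k\ge1$, and $0$ if $k=0$. Every diagnoser with delay $2d-k$ has memory at least $m^{\ell+2}$.

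**Proof.** See the Appendix. ∎

### 6.2 Tight Bounds

By *worst-case memory* we mean the memory of a smallest diagnoser, maximized over the $d$-diagnosable instances of the stated class with at most $n$ states.

**Corollary 2.** Fix $d$, $r$, a finite $h$, and the required delay. The worst-case memory is:

1. $\Theta(n^2)$ at any delay $D\ge2d$, both for width $r$ and for arbitrary predicates;
2. $\Theta(n^{r(h(k-1)+1)+2})$ at delay $2d-k$ with $1\le k\le d$, for width $r$ and pace $h$;
3. $\Theta(n^{r+2})$ at delay $2d-1$ with $d\ge1$, for width $r$ and unrestricted pace;
4. $2^{\Theta(n)}$ at delay $2d-k$ with $2\le k\le d$, for width $r$ and unrestricted pace;
5. $2^{\Theta(n)}$ at delay $2d-k$ with $1\le k\le d$, for arbitrary predicates, even at pace $1$.

**Proof.** The upper bounds are Theorem 1 and (2). For the lower bounds in 2) and 3), use Theorem 2 with $m=\Theta(n)$.

For 1), use Theorem 2 with $k=0$ and with $D$ in place of $d$. The system is $0$-diagnosable, hence $d$-diagnosable, and a diagnoser with delay $D$ also has delay $2D$.

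For 4), take $m=4$ and the largest pace for which $8(\ell+4)+2d\le n$. For 5), take $m=4$, pace $1$, and the largest width satisfying the same inequality. In both cases $\ell=n/8-O(1)$, so the memory is at least $2^{n/4-O(1)}$. ∎

### 6.3 Application to Tacit Cooperation

The system is *high-order detectable* [1] if $\mathcal H_a(s)=\mathcal H_a(s')$ implies $\mathtt{Kw}(Y(s))=\mathtt{Kw}(Y(s'))$. Here we allow any predicate. To cooperate, the high-level observer must output this common value after each observation.

**Corollary 3.** For every high-order detectable system, $n^2$ bits suffice for this task. In the worst case $\Omega(n^2)$ bits are necessary, even for $\mathtt{Sec}$.

**Proof.** For each state $x$ consistent with the observation, store $Y(u_x)$ for one consistent string $u_x$ ending in $x$. For the other states store $\emptyset$. When a symbol arrives, each newly consistent state is reached from a previously consistent one by a path with that observation. Choose such a path and update the estimate by (1). By high-order detectability, any nonempty stored estimate gives the correct output.

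For the lower bound, take the system of Section 6.1 with $d=k=0$. We use the facts and notation from the proof of Theorem 2. On core strings the predicate is false before $\mathsf{ask}$, and from $\mathsf{ask}$ on the high-level observation determines the string. On decoy strings, the high-level observation determines the low-level one. So the system is high-order detectable. The output after $\alpha_Z\rho_p$ is $\mathtt T$ iff $p\notin Z$, which requires $2^{m^2}$ states. ∎

## 7 Epistemic Diagnosers for Loss of Knowledge

Suppose now that the event of interest is that the low-level observer has become confused, as with $\neg\mathtt{Dis}$. Among the instantaneous properties in [1], being certain that the other agent does *not* know is the case left to the double-estimator. With a deadline the situation is reversed, and loss of knowledge is the cheaper event to detect.

**Theorem 3.** Suppose that $\neg\mathtt{Kw}$ has width $r$.

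1. Every $d$-diagnosable system, of any pace, has a diagnoser with delay $d$ and memory at most $nN_r+n\log(d+1)+1$.
2. For fixed $r,d\ge1$, the worst-case memory is $\Theta(n^{r+1})$ at each delay from $d$ to $2d-1$. For fixed $r\ge1$ and $d\ge0$, it is $\Theta(n^2)$ at each fixed delay $D\ge2d$. The lower bounds hold at pace $1$.

**Proof.** See the Appendix. ∎

Corollary 2 and Theorem 3 together establish Table 1.

The large costs in the first two rows of the table come from knowledge that is gained and then lost again. If a predicate of width $r$ never returns from $\mathtt T$ to $\mathtt F$ along strings of $G$, then a string is clean iff its current estimate contains a witness. The set (4) in the Appendix, a variant of the state-pair-estimator of [1], then gives the earliest alarm with $nN_r$ bits. This covers the predicate "a secret state has been visited" of [1], on the augmented system. It does not cover the current-state predicate $\mathtt{Sec}$.

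## 8 Conclusion

We determined the worst-case memory needed to act on epistemic diagnosability. At twice the least delay, a quadratic number of bits suffices for every predicate. For predicates of width $r$ at pace $h$, the first step saved multiplies the memory by $\Theta(n^r)$, and each further step by $\Theta(n^{rh})$. Without a bound on the pace, saving two steps can already force doubly exponentially many states.

Two directions remain open. One is whether the same exponents hold for natural projections over a fixed alphabet. The other is the corresponding trade-off for longer chains of observers.

## 9 Appendix

**Proof of Proposition 2.** Let $s=\sigma_1\cdots\sigma_\lambda$ be a clean string with the given observation. Write $s_i=\sigma_1\cdots\sigma_i$ and $S(i)=S_{\|s_i\|}$. We use the following fact.

**(F)** If $i<\lambda$, $u\in S(i)$ and $\delta(u)=\delta(s_i)$, then $u\sigma_{i+1}$ is offered during the construction of $S(i+1)$.

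Indeed, $\sigma_{i+1}$ is enabled at $\delta(u)$. If $\sigma_{i+1}\in\Sigma_a$, the offer is made when the new table is started. Otherwise $S(i+1)=S(i)$, and the offer is made in the last saturation pass.

*Step 1: offered strings that meet $s$ have onset at least $c$.* Let $v$ be offered during the construction of $S(i)$, with $\delta(v)=\delta(s_i)$. Extending a string never increases its onset. Applying (C1) and (F) alternately along the rest of $s$ therefore gives $u\in S_t$ with $\theta(u)\le\theta(v)$. Hence $\theta(v)\ge c$.

*Step 2: a small certificate.* Let
$$J=\{i\in[\lambda]:\ \sigma_i\in\Sigma_o,\ \ c\le\mathrm{pos}(s_i)\le c+k-1\}.$$
If $k=0$, then $J=\emptyset$. If $k\ge1$, each event indexed by $J$ either lies in one of the rounds $c,\dots,c+k-2$ or is the event of $\Sigma_a$ that opens round $c+k-1$. Thus $|J|\le h(k-1)+1$.

Since $s$ is clean, we can choose a witness $V_i\subseteq Y(s_i)$ for each $i\in J$. Put $V_i=\emptyset$ for $i\notin J$. Define sets $W_i\subseteq Y(s_i)$ backwards, starting from $W_\lambda=V_\lambda$. For each $y\in W_{i+1}$, use (1) to choose $y'\in Y(s_i)$ with $y\in\mathrm{Post}(\{y'\},\sigma_{i+1})$. Let $W_i$ consist of these states together with $V_i$. Then
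$$V_i\subseteq W_i,\qquad W_{i+1}\subseteq\mathrm{Post}(W_i,\sigma_{i+1}),\qquad |W_i|\le\sum_{j\ge i}|V_j|\le\ell .$$

*Step 3: following the certificate.* We show that for each $i$ there is $u_i\in S(i)$ with
$$\delta(u_i)=\delta(s_i),\qquad W_i\subseteq Y(u_i),\qquad\theta(u_i)>c+k-1 .$$

*Induction Basis:* The string $\epsilon$ is clean, is offered to $S_0$, and satisfies $W_0\subseteq Y(\epsilon)$. Apply (C2).

*Induction Step:* By (F), the string $v=u_i\sigma_{i+1}$ is offered to $S(i+1)$. It satisfies $\delta(v)=\delta(s_{i+1})$, and $W_{i+1}\subseteq Y(v)$ by (1).

Suppose that $\theta(v)\le c+k-1$. Then $\theta(v)\ne\theta(u_i)$, so $u_i$ is clean and $\mathtt{Kw}(Y(v))=\mathtt T$. The estimate has changed, so $\sigma_{i+1}\in\Sigma_o$. Moreover $\theta(v)=\mathrm{pos}(v)=\mathrm{pos}(s_{i+1})$, and this is at least $c$ by Step 1. Hence $i+1\in J$, and $Y(v)$ contains the witness $V_{i+1}$. This contradicts $\mathtt{Kw}(Y(v))=\mathtt T$.

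Therefore $\theta(v)>c+k-1$, and (C2) gives $u_{i+1}$. The string $u_\lambda$ proves the proposition. ∎

**Proof of Theorem 2.** Liveness, pace and width are immediate from the construction. Since $M\le2d+1+\ell$, the core has at most $2m+3\ell+2d+5$ states. The decoy part has $\ell m+\ell+2m+2$ states. The sum is at most $(\ell+4)(m+4)+2d$. There are $O(n)$ low-level symbols, and hence $O(n^2)$ transitions.

*Step 1: estimates.* A nonempty string is either a *core string*, which stays in the core, or a *decoy string*. Its first high-level symbol tells which.

The transitions within the core are deterministic with respect to low-level symbols. The decoy part is deterministic and complete with respect to them. Hence, for a nonempty core string $s$, the estimate $Y(s)$ consists of $\delta(s)$ and the positions of $\ell+m$ *tokens*. These start in the states $R(i,1)$ and $B(z,0)$ and follow the decoy table. We call the token started in $R(i,1)$ *token $i$*. No other token can visit $\mathit{on}_i$.

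*Step 2: onsets.* Call a core string *complete* if it reaches $C_M$. Its $\mathsf{set}$ symbols define an *address* $(q_0,\dots,q_\ell)$. It is *honest* if both of the following hold:

- in each $\mathsf{test}(i,v,\beta)$, the bit $\beta$ is the truth value of $q_i=v$;
- each $\mathsf{key}(i,v)$ has $v=q_i$.

The core enforces both conditions for $i=0$.

Let $\mathsf{ask}(z)$ be the query symbol of a complete string, and let $t_0$ be its clock on reaching $C_0$. The predicate is false before $C_0$, and at each $C_j$ with $0<j<M$ that is not a check, because the core state is then a witness. After any tick $j$, no token is in $g$. A token can then be in $\mathit{on}_i$ only if $j$ is a check and $i\in\Gamma_j$. There are three cases.

- *Early: the string is honest and contains no $\mathsf{put}(z,1)$.* At $C_0$ no token is in $g$ or in any $\mathit{on}_i$. Thus $\theta=t_0$.
- *Late: the string is honest and contains $\mathsf{put}(z,1)$.* At $C_0$ a token is in $g$. At each check $j$, all tokens $i\in\Gamma_j$ enter $\mathit{on}_i$ and form a witness. At $C_M$ there is no witness. Thus $\theta=t_0+2d-k+1$.
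- *Dishonest.* Some token $i$ is in $g$ at $C_0$, so the predicate is false there. This token is in $\mathit{off}$ from the first tick on. At the check $j$ with $i\in\Gamma_j$ there is therefore no witness. The first check opens countdown round $d-k+1$, and the last check opens round $d$. Thus $t_0+d-k+1\le\theta\le t_0+d$.

For an honest string, the high-level observation up to $\mathsf{ask}$ reveals the address through the keys. It therefore determines all the bits $\beta$ and $b$. In particular, an early string and a late string never share this observation.

*Step 3: diagnosability.* Let $s$ have age at least $d$, and let $\mathcal H_a(s')=\mathcal H_a(s)$. If these are decoy strings, they have the same sequence of low-level symbols, so $s'$ is not clean.

Otherwise both are core strings that have reached $C_0$, at the same clock $t_0$. Extend them, if necessary, to complete strings $\hat s$ and $\hat s'$. Note that $\theta(\hat s)=\theta(s)$.

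- If $\hat s$ is early, then $\hat s'$ is not late, so $\theta(\hat s')\le t_0+d$.
- If $\hat s$ is not early, then $\lfloor\theta(s)\rfloor\ge t_0+d-k+1$, while $\theta(\hat s')\le t_0+2d-k+1$.

In both cases,
$$\theta(\hat s')\le\lfloor\theta(s)\rfloor+d\le\|s'\| .$$
Every proper extension of $s'$ has position greater than $\|s'\|$. So the onset of $\hat s'$ occurs within $s'$, and $s'$ is not clean. The system is thus $d$-diagnosable.

If $k=0$, there are no dishonest strings and no hidden ticks. A core string that has reached $C_0$ is then determined by its high-level observation, so the system is $0$-diagnosable.

If $k\ge1$, take an honest complete string with no tests and no puts, which is early. Change one coordinate $q_i$ of its address, where $i$ belongs to the set $\Gamma_j$ of the last check, and keep the keys. The high-level observation is unchanged, and the onset becomes $t_0+d$. The prefixes with clock $t_0+d-1$ show that the system is not $(d-1)$-diagnosable.

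*Step 4: memory.* For $Z\subseteq[m]^{\ell+2}$ and $p=(p_0,\dots,p_{\ell+1})\in[m]^{\ell+2}$, define
$$\alpha_Z=\mathsf{start}\ \mathsf{set}^{\ell+1}\prod_{y\in Z}\Big(\mathsf{test}(0,y_0)\cdots\mathsf{test}(\ell,y_\ell)\,\mathsf{put}(y_{\ell+1})\Big),$$
$$\rho_p=\mathsf{key}(0,p_0)\cdots\mathsf{key}(\ell,p_\ell)\,\mathsf{ask}(p_{\ell+1})\,\mathsf{tick}^{2d-k},$$
where the product is in lexicographic order.

The observation $\alpha_Z\rho_p$ is produced by a prefix of an honest complete string with address $(p_0,\dots,p_\ell)$. That string contains $\mathsf{put}(p_{\ell+1},1)$ iff $p\in Z$. By Step 2, the prefix is clean if $p\in Z$, and has age $2d-k$ if $p\notin Z$.

A diagnoser with delay $2d-k$ is therefore in an alarm state after $\alpha_Z\rho_p$ iff $p\notin Z$. Its state after $\alpha_Z$ determines $Z$, so it has at least $2^{m^{\ell+2}}$ states. ∎

**Proof of Theorem 3.** Here $\mathtt{Kw}(Y)=\mathtt T$ iff $Y$ contains a member of a family $\mathcal W$ of sets of size at most $r$.

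*Proof of 1):* For an observation $\alpha$, let
$$P(\alpha)=\{(\delta(s),W):\ \mathcal H_a(s)=\alpha,\ W\subseteq Y(s),\ |W|\le r\}.\tag{4}$$
Consider the nondeterministic automaton on the pairs $(x,W)$ with $|W|\le r$. Its initial states are the pairs $(x_0,W)$ with $W\subseteq Y(\epsilon)$. It moves from $(x,W)$ to $(\delta(x,\sigma),W')$, with label $\mathcal H_a(\sigma)$, whenever $W'\subseteq\mathrm{Post}(W,\sigma)$. By (1), its set of states reached on $\alpha$ is $P(\alpha)$. Hence $P(\alpha)$ can be maintained with $nN_r$ bits.

Let $A_x(\alpha)$ be the largest age of a string with observation $\alpha$ that ends in $x$, where $\max\emptyset=-\infty$. Then $A_{x'}(\alpha a)$ is the maximum of the following values:

- $A_x(\alpha)+1$, for each $x$ from which a path with observation $a$ leads to $x'$;
- $0$, if a path with empty observation leads to $x'$ from some $x$ with $(x,W)\in P(\alpha a)$ and $W\in\mathcal W$.

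Indeed, each finite value listed is at most the age of some consistent string ending in $x'$. Conversely, the first item accounts for all strings of positive age, and the second for those of age zero. The initial values are given by the second item with $P(\epsilon)$.

Enter an absorbing alarm state when some $A_x$ is at least $d$. This gives delay $d$, and $d$-diagnosability excludes false alarms. Before the alarm, each $A_x$ takes one of $d+1$ values.

*Proof of 2):* The upper bounds follow from 1) and Theorem 1. For the lower bounds, let $d\ge1$ and modify the system of Section 6.1 as follows.

- Take $\ell=r-1$ and a countdown of $M=2d$ ticks, all visible to the high-level observer.
- Add two decoy states $\mathit{on}_0$ and $g'$.
- Replace the decoy moves for $\mathsf{ask}$ and the ticks. The symbol $\mathsf{ask}(z)$ sends $B(z,1)$ to $\mathit{on}_0$ and every $R(i,q)$ to $\mathit{on}_i$. The symbol $\mathsf{tick}_d$ sends $g$ to $g'$. All other moves on these symbols are self-loops.
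- Let $\mathcal W$ consist of $\{\mathit{on}_0,\dots,\mathit{on}_\ell\}$, $\{g'\}$ and $\{C_{2d}\}$.

The system has pace $1$ and $O(m)$ states. An honest complete string with query $\mathsf{ask}(z)$ has onset $t_0$ if it contains $\mathsf{put}(z,1)$, and onset $t_0+2d$ otherwise. In a dishonest complete string, some token $i$ is in $g$ at $C_0$ and never visits $\mathit{on}_i$, so the onset is $t_0+d$.

The two honest types never share a high-level observation up to $\mathsf{ask}$. As in Step 3 of the previous proof, the system is therefore $d$-diagnosable. As in Step 4, with $2d-1$ ticks in $\rho_p$, a diagnoser with delay $2d-1$ raises the alarm after $\alpha_Z\rho_p$ iff $p\in Z$. It needs $m^{\ell+2}=m^{r+1}$ bits, and so does any diagnoser with smaller delay.

Finally, for $r=1$ there are no dishonest strings, so the system is $0$-diagnosable whatever the length of the countdown. Taking the countdown longer than $D$ gives the bound $\Omega(n^2)$ at any fixed delay $D$. Since width $1$ implies width $r$, this holds for every $r\ge1$. ∎
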